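\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Five Basic Properties of Jiang's Stochastic Network Calculus: A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the five basic properties of Jiang's calculus of {\em maximum-backlog-centric (m.b.c) stochastic arrival curves} and {\em stochastic service curves} for lossless discrete-time systems. The properties are (i) superposition, (ii) concatenation, (iii) output characterization, (iv) per-flow service, and (v) backlog and delay guarantees. Each stochastic curve is first rewritten as a deterministic curve with one random {\em offset}. Offsets add under superposition. The other four properties all follow from a one-line rule: a lower bound on the input of a server may be substituted for the input. The same inequalities give Jiang's bounds for the independent case, in which the servers are stochastic strict servers and the relevant arrival and impairment processes are independent. No condition is added to the original theorems and no bound is weakened.
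\end{abstract}

\section{Introduction}

A network calculus derives service guarantees for a network from descriptions of its individual flows and servers. When these are random, the descriptions must be probabilistic and must still survive the operations from which networks are built. Jiang \cite{J05} formulated this requirement as five properties:
\begin{itemize}
\item[(P.1)] {\bf (Superposition)} The traffic model is closed under adding flows.
\item[(P.2)] {\bf (Concatenation)} The server model is closed under placing servers in tandem.
\item[(P.3)] {\bf (Output Characterization)} Departures again fit the traffic model.
\item[(P.4)] {\bf (Per-Flow Service)} The service left over by a competing flow again fits the server model.
\item[(P.5)] {\bf (Service Guarantees)} The two models yield tail bounds on backlog and delay.
\end{itemize}
The main result of \cite{J05} is that m.b.c stochastic arrival curves and stochastic service curves have all five properties, with explicit curves and bounding functions. It is stated there as Theorems 3.1--3.5 for arbitrary dependence and as Theorems 4.1--4.5 under independence. See also \cite{J06,JL08}.

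The original proof estimates nested suprema separately for each property. A shorter route is known: argue deterministically on a sample path, and estimate probabilities afterwards \cite{BLP,CS12,TBL23}. In the shortest versions we know, the deterministic part still consists of four calculations: one for concatenation, one for output and backlog, one for delay, and one for per-flow service \cite{BLP,B26}.

This paper replaces the four calculations by one. First, we remove the time horizon from the definitions, so that each hypothesis becomes a sample path inequality containing a single random variable. Second, we read an arrival curve as a {\em lower} bound on the arrival process, valid both before and after a fixed time. The step that proves concatenation then also proves (P.3), (P.4) and (P.5). What remains of each property, with or without independence, is to bound the tail of a sum. All ten theorems are proved in this way, and no result of network calculus is assumed.

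Section \ref{s2} fixes notation and bounds the tail of a sum. Section \ref{s3} treats the general case and compares the proof with earlier ones. Section \ref{s4} treats the independent case. Section \ref{s5} explains why a separate claim of \cite{J05}, its Theorem 5.1, is false and therefore not included. Section \ref{s6} concludes.

\section{Network Model and Preliminaries}\label{s2}

\subsection{Network Model and Notation}

As in \cite{J05}, the system is lossless and times take values in $\{0,1,2,\dots\}$. Arrival processes $A$, departure processes $A^*$ and impairment processes $I$ are finite, nondecreasing and zero at time $0$. Every flow satisfies $A^*\le A$. We write $A(u,t)=A(t)-A(u)$. The backlog and the delay are
\[
B(t)=A(t)-A^*(t),\qquad D(t)=\inf\{d\ge0: A(t)\le A^*(t+d)\}.
\]

Let $\mathcal F$ be the set of nonnegative nondecreasing functions of time, extended by $\alpha(z)=\alpha(0)$ for $z<0$. The value $+\infty$ is allowed as long as no expression $\infty-\infty$ arises. Let $\bar{\mathcal F}$ be the set of nonnegative nonincreasing functions on $[0,\infty)$. Put
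\[
p\otimes q(z)=\inf_{0\le w\le z}[p(z-w)+q(w)],\qquad
p\oslash q(z)=\sup_{w\ge0}[p(z+w)-q(w)],
\]
where $w$ is an integer for functions of time and is real for functions in $\bar{\mathcal F}$. We use $\oslash$ at negative $z$ as well. The operation $\otimes$ is associative, since either bracketing is the infimum over splittings of $z$ into three parts. It preserves $\mathcal F$ and $\bar{\mathcal F}$, as one sees by shrinking or enlarging the parts of a splitting.

For $f\in\bar{\mathcal F}$, let $\bar f(x)=1-\min[f(x+),1]$ for $x\ge0$ and $\bar f(x)=0$ for $x<0$. This is the distribution function of a random variable in $[0,\infty]$. The sum of two independent such variables has distribution function
\[
\bar f*\bar g(z)=\int_{[0,z]}\bar f(z-y)\,d\bar g(y).
\]
In \cite{J05}, $f(x)$ appears in place of $f(x+)$, and the endpoints of the integral are not discussed. Taking right limits and including both endpoints can only increase $\bar f*\bar g$, which strengthens the bounds below.

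\subsection{The Tail of a Sum}

For a random variable $X$ in $[0,\infty]$, write $X\prec f$ if $P\{X>x\}\le f(x)$ for all $x\ge0$. The following lemma is standard (cf.\ \cite[Lemmas 2.4 and 4.1]{J05}).

\begin{lemma}\label{tail}
Let $X_i\prec f_i\in\bar{\mathcal F}$ for $i=1,\dots,N$.
\begin{itemize}
\item[(a)] In general, $\sum_iX_i\prec f_1\otimes\cdots\otimes f_N$.
\item[(b)] If the $X_i$ are independent, $\sum_iX_i\prec 1-\bar f_1*\cdots*\bar f_N$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, take $N=2$. If $X_1+X_2>z$ and $0\le w\le z$, then $X_1>z-w$ or $X_2>w$. This gives (a).

For (b), right continuity gives $P\{X_i\le x\}\ge\bar f_i(x)$ for all real $x$. Let $X_i'$ have distribution function $\bar f_i$, with all four variables independent. Conditioning first on $X_2$ and then on $X_1'$,
\[
P\{X_1+X_2\le z\}\ge P\{X_1'+X_2\le z\}\ge P\{X_1'+X_2'\le z\}=\bar f_1*\bar f_2(z).\qedhere
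\]
\end{proof}

For $z<0$ we have $f\otimes g(z)=+\infty$ and $\bar f*\bar g(z)=0$. Both tail bounds therefore hold at negative thresholds too.

\section{The Basic Calculus}\label{s3}

\subsection{Traffic and Server Models}

\begin{definition}[\cite{J05}]\label{models}
Let $f,g\in\bar{\mathcal F}$, and put
\[
M_t(A,\alpha)=\sup_{0\le u\le s\le t}[A(u,s)-\alpha(s-u)].
\]
A flow has the {\em m.b.c stochastic arrival curve} $\alpha$ with bounding function $f$, written $A\sim_{mb}\langle f,\alpha\rangle$, if
\begin{equation}\label{mb}
P\{M_t(A,\alpha)>x\}\le f(x)\qquad\text{for all }t,x\ge0.
\end{equation}
A server $S$ with input $A$ and output $A^*$ has the {\em stochastic service curve} $\beta$ with bounding function $g$, written $S\sim_{sc}\langle g,\beta\rangle$, if
\begin{equation}\label{sc}
P\Big\{\sup_{0\le s\le t}[A\otimes\beta(s)-A^*(s)]>x\Big\}\le g(x)\qquad\text{for all }t,x\ge0.
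\end{equation}
\end{definition}

These conditions make sense whether or not the curves lie in $\mathcal F$, and we use the notation in both cases. We call a random variable $X$ in $[0,\infty]$ an {\em offset} of the flow for $\alpha$ if, on every sample path,
\begin{equation}\label{X}
A(u,t)\le\alpha(t-u)+X\qquad\text{for all }u\le t.
\end{equation}
Likewise, $Y$ in $[0,\infty]$ is an {\em offset} of the server for $\beta$ if, on every sample path,
\begin{equation}\label{Y}
A\otimes\beta(t)\le A^*(t)+Y\qquad\text{for all }t.
\end{equation}

\begin{lemma}\label{off}
$A\sim_{mb}\langle f,\alpha\rangle$ if and only if the flow has an offset $X\prec f$ for $\alpha$, and $X$ can then be chosen as a function of $A$ alone. Similarly, $S\sim_{sc}\langle g,\beta\rangle$ if and only if the server has an offset $Y\prec g$ for $\beta$.
\end{lemma}

\begin{proof}
Let $M_t$ be the supremum in (\ref{mb}) or (\ref{sc}). An offset is at least $M_t$ for every $t$, which proves ``if''. Conversely, $Z=\max[0,\sup_tM_t]$ is an offset. Since $M_t$ is nondecreasing, $P\{Z>x\}=\lim_tP\{M_t>x\}$ for $x\ge0$.
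\end{proof}

\subsection{Substitution}

\begin{lemma}\label{sub}
On a sample path satisfying (\ref{Y}), let $L$ be any function of time and let $X\in[0,\infty]$. Then
\[
L\le A+X\quad\Longrightarrow\quad L\otimes\beta\le A^*+X+Y.
\]
\end{lemma}

\begin{proof}
$L\otimes\beta\le(A+X)\otimes\beta=A\otimes\beta+X\le A^*+X+Y$.
\end{proof}

An arrival curve $\alpha\in\mathcal F$ with offset $X$ supplies one such function $L$ for each time $t$, because
\begin{equation}\label{low}
A(t)-\alpha(t-u)\le A(u)+X\qquad\text{for {\em all} }u\ge0.
\end{equation}
For $u\le t$ this is (\ref{X}). For $u>t$ it holds because $A(t)\le A(u)$ and $\alpha,X\ge0$.

\subsection{Basic Properties (P.1)--(P.5)}

\begin{theorem}[{\cite[Theorems 3.1--3.5]{J05}}]\label{main}
Let the curves in the hypotheses below lie in $\mathcal F$ and the bounding functions in $\bar{\mathcal F}$. Flows and servers may be arbitrarily dependent.
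\begin{itemize}
\item[(P.1)] If $A_i\sim_{mb}\langle f_i,\alpha_i\rangle$ for $i=1,\dots,N$, then
\[
A_1+\dots+A_N\sim_{mb}\langle f_1\otimes\cdots\otimes f_N,\ \alpha_1+\dots+\alpha_N\rangle.
\]
\item[(P.2)] If a flow crosses servers $S^n\sim_{sc}\langle g^n,\beta^n\rangle$, $n=1,\dots,N$, in this order, then the tandem $S$ satisfies
\[
S\sim_{sc}\langle g^1\otimes\cdots\otimes g^N,\ \beta^1\otimes\cdots\otimes\beta^N\rangle.
\]
\item[(P.3)] If $A\sim_{mb}\langle f,\alpha\rangle$ is the input of $S\sim_{sc}\langle g,\beta\rangle$, then
\[
A^*\sim_{mb}\langle f\otimes g,\ \alpha\oslash\beta\rangle.
\]
\item[(P.4)] If $A=A_1+A_2$ is the input of $S\sim_{sc}\langle g,\beta\rangle$ and $A_2\sim_{mb}\langle f_2,\alpha_2\rangle$, then the server $S_1$ with input $A_1$ and output $A_1^*$ satisfies
\[
S_1\sim_{sc}\langle g\otimes f_2,\ \beta-\alpha_2\rangle.
\]
\item[(P.5)] Under the hypotheses of (P.3), for all real $x\ge0$ and all times $t,d$,
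\begin{align*}
P\{B(t)>x\}&\le f\otimes g\Big(x+\inf_{s\ge0}[\beta(s)-\alpha(s)]\Big),\\
P\{D(t)>d\}&\le f\otimes g\Big(\inf_{s\ge0}[\beta(s)-\alpha(s-d)]\Big).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Take offsets $X$, $X_i$ for the flows and $Y$, $Y^n$ for the servers from Lemma \ref{off}, and fix a sample path.

\medskip\noindent{\em (P.1).} Summing (\ref{X}) over the flows shows that $\sum_iX_i$ is an offset of $\sum_iA_i$ for $\sum_i\alpha_i$.

\medskip\noindent{\em (P.2).} Let $A^n$ be the input of server $n$ and $A^{n+1}$ its output. Start from $A^1\otimes\beta^1\le A^2+Y^1$, and apply Lemma \ref{sub} at $n=2,\dots,N$ with $L=A^1\otimes\beta^1\otimes\cdots\otimes\beta^{n-1}$. This gives
\[
A^1\otimes(\beta^1\otimes\cdots\otimes\beta^N)\le A^{N+1}+Y^1+\dots+Y^N.
\]

\medskip\noindent{\em (P.3) and (P.5).} Fix $t$ and take $L(u)=A(t)-\alpha(t-u)$. Then $L\le A+X$ by (\ref{low}), and
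\[
L\otimes\beta(s)=A(t)-\sup_{0\le w\le s}[\alpha(t-s+w)-\beta(w)].
\]
The supremum is at most $\alpha\oslash\beta(t-s)$, so Lemma \ref{sub} gives
\begin{equation}\label{key}
A(t)-A^*(s)\le\alpha\oslash\beta(t-s)+X+Y\qquad\text{for all }s,t\ge0.
\end{equation}
Since $A^*(t)\le A(t)$, the case $s\le t$ shows that $X+Y$ is an offset of $A^*$ for $\alpha\oslash\beta$. The cases $s=t$ and $s=t+d$ give
\begin{align}
B(t)>x&\ \Longrightarrow\ X+Y>x+\inf_{w\ge0}[\beta(w)-\alpha(w)],\label{B}\\
D(t)>d\ \Longrightarrow\ A(t)>A^*(t+d)&\ \Longrightarrow\ X+Y>\inf_{w\ge0}[\beta(w)-\alpha(w-d)].\label{D}
\end{align}

\medskip\noindent{\em (P.4).} Fix $t$ and take $L(u)=A_1(u)+A_2(t)-\alpha_2(t-u)$. Then $L\le A+X_2$ by (\ref{low}), and Lemma \ref{sub} at time $t$ reads
\[
A_1\otimes(\beta-\alpha_2)(t)+A_2(t)\le A_1^*(t)+A_2^*(t)+X_2+Y.
\]
Since $A_2^*(t)\le A_2(t)$, the sum $X_2+Y$ is an offset of $S_1$ for $\beta-\alpha_2$.

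\medskip
In each case Lemma \ref{tail}(a) bounds the tail of the sum of the offsets. Properties (P.1)--(P.4) now follow from Lemma \ref{off}, and (P.5) from (\ref{B}) and (\ref{D}).
\end{proof}

\noindent{\bf Remark:} (i) The assumption $\beta-\alpha_2\in\mathcal F$, made in \cite{J05} for (P.4), is not needed for the inequality. The curve $\alpha\oslash\beta$ is nondecreasing, and it is nonnegative if $\beta(0)\le\alpha(0)$.

(ii) The final events in (\ref{B}) and (\ref{D}) do not involve $t$. Hence (P.5) also holds with $\sup_tB(t)$ and $\sup_tD(t)$ in place of $B(t)$ and $D(t)$.

(iii) The threshold $d$ is an integer because time is discrete. The same is implicit in \cite{J05}, whose proof evaluates $A^*(t+d)$. Our proof never uses that an infimum is attained. It therefore applies unchanged in continuous time, with real $d$, provided the suprema and the delay are measurable.

\subsection{Comparison and Other Related Work}

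The closest earlier proof we know is that of Burchard, Liebeherr and Patek \cite{BLP}, for a related model with deterministically bounded arrivals. They prove concatenation by inserting one sample path service inequality into the next and taking a union bound. Our proof of (P.2) is that argument. They obtain output and backlog bounds from their inequality (20), which is the deterministic core of (\ref{key}) for $s\le t$, and they treat delay by a further argument. Ciucu and Schmitt \cite{CS12} discuss the transfer of deterministic results to Jiang's model and its limits. Tabatabaee, Bouillard and Le Boudec \cite{TBL23} use a traffic model of this kind so that, with a given probability, deterministic bounds hold for the whole lifetime of a network. Lemma \ref{off} records this viewpoint.

Table \ref{cmp} compares the deterministic steps. Each entry in the middle column is a calculation of its own. The last column lists the function inserted into Lemma \ref{sub}.

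\begin{table}[htb]
\centering\small
\caption{The deterministic step behind (P.2)--(P.5)}\label{cmp}
\medskip
\begin{tabular}{|l|p{5.2cm}|l|}
\hline
 & Shortest earlier argument we know & Function $L(u)$ used here\\\hline\hline
Concatenation & Substitution \cite[Theorems 4, 7]{BLP} & $A^1\otimes\beta^1(u)$\\\hline
Output, backlog & A deconvolution inequality \cite[(20)--(31)]{BLP} & $A(t)-\alpha(t-u)$\\\hline
Delay & Convolution with an impulse function \cite[(32)--(35)]{BLP} & the same\\\hline
Per-flow service & Choice of a minimizing time, then subtraction \cite[Section 3.1]{B26} & $A_1(u)+A_2(t)-\alpha_2(t-u)$\\\hline
\end{tabular}
\end{table}

One cannot shorten the proof by simply quoting the textbook theorems \cite{Chang,LT} for the curves $\alpha+X$ and $\beta-Y$. Those theorems assume nonnegative service curves, and the usual horizontal-distance bound on delay fails without that assumption \cite{HCS,B26}. Lemma \ref{sub} needs no sign condition.

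The ingredients are classical. For $u\le t$ and $X=0$, (\ref{low}) is the form $A\oslash\alpha\le A$ of an arrival constraint, given by the duality of $\otimes$ and $\oslash$ \cite{LT}. Lemma \ref{sub} uses only that convolution preserves order and commutes with adding constants, the pair of properties studied by Crandall and Tartar \cite{CT}. Our contribution is the arrangement: using (\ref{low}) on both sides of $t$ turns output, backlog, delay and per-flow service into instances of the concatenation step.

\section{Independent Case Analysis}\label{s4}

Lemma \ref{tail}(b) can replace Lemma \ref{tail}(a) in the proof above whenever the offsets are independent. The offset of a server generally depends on its input. Jiang's stochastic strict server has an offset that depends only on an impairment process.

\subsection{Stochastic Strict Server}

\begin{definition}[\cite{J05}]
A server is a {\em stochastic strict server} with curve $\hat\beta\in\mathcal F$ and impairment process $I$ if
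\begin{equation}\label{strict}
A^*(u,t)\ge\hat\beta(t-u)-I(u,t)
\end{equation}
over every backlogged period from $u$ to $t$.
\end{definition}

As in \cite{J05}, the backlogged period containing $t$ is measured from the last time $u\le t$ with $B(u)=0$. The empty period $u=t$ is included, which amounts to the condition $\hat\beta(0)\le0$ stated there. We use (\ref{strict}) only for this $u$. The next proof is the usual busy period argument (cf.\ \cite[Lemma 4.2]{J05}).

\begin{lemma}\label{imp}
For a stochastic strict server, every offset $Y$ of $I$ for $\gamma$ is an offset of the server for $\beta=\hat\beta-\gamma$.
\end{lemma}

\begin{proof}
Given $t$, let $u\le t$ be the last time with $A(u)=A^*(u)$. It exists because $A(0)=A^*(0)$. By (\ref{strict}),
\[
A\otimes\beta(t)\le A^*(u)+\beta(t-u)\le A^*(t)+I(u,t)-\gamma(t-u)\le A^*(t)+Y.\qedhere
\]
\end{proof}

\subsection{Properties (P.1)--(P.5)}

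\begin{theorem}[{\cite[Theorems 4.1--4.5]{J05}}]\label{ind}
In Theorem \ref{main}, let each server be a stochastic strict server with $I\sim_{mb}\langle g,\gamma\rangle$ and $\beta=\hat\beta-\gamma$, with superscripts $n$ in (P.2). Assume independence of
\begin{itemize}
\item $A_1,\dots,A_N$ in (P.1);
\item $I^1,\dots,I^N$ in (P.2);
\item $A$ and $I$ in (P.3) and (P.5);
\item $A_2$ and $I$ in (P.4).
\end{itemize}
Then each conclusion holds with its bounding function $h_1\otimes\cdots\otimes h_k$ replaced by $1-\bar h_1*\cdots*\bar h_k$. Moreover, in (P.4), with no assumption on distributions, every sample path satisfies, for every $t$,
\begin{equation}\label{fin}
\sup_{0\le s\le t}[A_1\otimes(\beta-\alpha_2)(s)-A_1^*(s)]\le M_t(I,\gamma)^++M_t(A_2,\alpha_2)^+.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{off} and \ref{imp}, the offset of each flow can be chosen as a function of that flow, and the offset of each server as a function of its impairment process. The offsets added in the proof of Theorem \ref{main} are then independent, so Lemma \ref{tail}(b) applies in its last step.

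For (\ref{fin}), restrict time to $\{0,\dots,t\}$. There $M_t(I,\gamma)^+$ and $M_t(A_2,\alpha_2)^+$ are offsets of $I$ and $A_2$. Lemma \ref{imp} and the proof of (P.4) use no later times, so their sum is an offset of $S_1$ on $\{0,\dots,t\}$.
\end{proof}

\noindent{\bf Remark:} Inequality (\ref{fin}) is Theorem 4.4(i) of \cite{J05}. There, and in Theorem 4.5 of that paper, the impairment curve $\gamma$ is misprinted as $\alpha$.

\section{Processes with an m.b.c Stochastic Arrival Curve}\label{s5}

The theorems above take the curves as given. Separately, Theorem 5.1 of \cite{J05} asserts that a process with i.i.d.\ increments and
\[
\theta^{-1}\log Ee^{\theta A(u,t)}\le\rho\,(t-u)+\sigma\qquad(u\le t)
\]
for some $\theta>0$ has the m.b.c curve $\alpha(t)=rt$, with an exponentially decaying bounding function, for every $r>\rho$.

That assertion is false. Ciucu and Schmitt \cite{CS12} showed that, for stationary ergodic traffic, the probabilities in this model degenerate to zero or one. For a concrete instance, let the increments be $0$ or $2$ with equal probability. The hypothesis holds with $\theta=1$, $\sigma=0$ and $\rho=\log((1+e^2)/2)<3/2$, so take $r=3/2$. A run of $k$ increments equal to $2$ forces every offset to be at least $k/2$, and arbitrarily long runs occur almost surely. By Lemma \ref{off}, every bounding function is at least $1$ everywhere.

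This limits the traffic to which the calculus usefully applies, but it does not affect Theorems \ref{main} and \ref{ind}. Nontrivial bounding functions do exist, for example for aggregates of periodic flows with independent random phases \cite{TBL23}.

\section{Conclusions}\label{s6}

Jiang's two models are deterministic curves with random offsets, and the offsets add in each of the five basic properties. For superposition this is immediate. For the other four it follows by substituting a lower bound for the input of a server. The general case and the independent case with stochastic strict servers share this argument, and differ only in how the offsets are chosen and how the tail of their sum is bounded.

\end{document}
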